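# The Complexity of Separating Disjoint Route Inequalities for Inventory Routing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Disjoint Route (DR) inequalities of Avella, Boccia, and Wolsey are cutting planes for the Inventory Routing Problem (IRP). Two subfamilies, the Simple DR and $h$-DR inequalities, have been separated by mixed integer programming (MIP). We ask how much of the whole family can be reached in this way, that is, by a polynomial-time algorithm with an NP oracle. With $n$ clients, such an algorithm can find a DR inequality whose violation ratio is within a factor $O(\log n)$ of the largest. This order is best possible unless the polynomial hierarchy collapses: it is $\Sigma_2^p$-hard to distinguish points of the directed linear relaxation that satisfy every DR inequality from points that violate one by a factor $\Omega(\log n)$, even with one vehicle and unit storage capacities. In particular, exact separation is $\Sigma_2^p$-complete. We also classify the two subfamilies. Simple DR inequalities can be separated by one minimum cut and have an extended formulation of size linear in the number of arcs. Separation of $h$-DR inequalities is NP-complete for every fixed $h\ge 3$.

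**Keywords:** inventory routing • valid inequalities • separation • polynomial hierarchy

## 1. Introduction

In the Inventory Routing Problem (IRP), a supplier decides when to visit its clients, how much to deliver, and which routes to use. Delivery quantities are variables, limited both by the vehicles and by the storage at the clients. The Disjoint Route (DR) inequalities of Avella, Boccia, and Wolsey (2018) combine the two limits. One selects a set of clients and puts prices on the arcs so that every route pays for the most that it could deliver to this set. The total price of the arcs used then bounds the quantity delivered.

Those authors restricted attention to two subfamilies, the Simple DR and $h$-DR inequalities, and used a MIP solver to separate them. It is natural to ask whether this restriction is necessary. If we may solve polynomially many MIPs of polynomial size, can we find a violated DR inequality whenever there is one? If not, how strongly must a point violate the family before we are sure to detect it?

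Unless the polynomial hierarchy collapses, the answer to the first question is no, and the answer to the second is a factor $\Theta(\log n)$, where $n$ is the number of clients. Under the same assumption, optimizing over the DR closure is harder than solving the integer program that it relaxes. The table summarizes the results for exact separation.

| Family | Is some member violated? |
|---|---|
| Simple DR | one minimum cut (Theorem 1) |
| $h$-DR, fixed $h\ge3$ | NP-complete (Theorem 2) |
| DR, client set and its partition given | coNP-complete (Proposition 1) |
| DR | $\Sigma_2^p$-complete (Theorem 4) |

### 1.1. Literature Review

Avella, Boccia, and Wolsey (2018) separate Simple DR inequalities by a linearized 0-1 quadratic program, and $h$-DR inequalities by a linear program for a given set or by a big-M MIP. They suspect that the $h$-DR and general problems are hard, but prove no complexity results, and we know of none obtained since. Desaulniers, Rakke, and Coelho (2016) work instead with columns for routes and delivery patterns. Archetti and Ljubić (2022) compare flow and cut formulations of IRP.

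For capacitated vehicle routing, the generalized large multistar inequalities are the projection of a single-commodity flow formulation; see Letchford and Salazar-González (2006). Theorem 1 is an analogue with variable deliveries and stocks. Separation of rounded capacity inequalities is strongly NP-hard (Diarrassouba 2017). The closest precedent for our main result is Lodi, Ralphs, and Woeginger (2014). They showed, for other inequalities, that exact separation can be a bilevel problem with no polynomial-size single-level reformulation unless the polynomial hierarchy collapses. Here we also determine the order of the best approximation available with an NP oracle.

We borrow several techniques. The network in Section 3 is the layered graph for submodular labeling problems of Ishikawa (2003) and Schlesinger and Flach (2006). Section 5.3 combines the forbidden pairs of Gabow, Maheshwari, and Osterweil (1976) with a switch in the style of Fortune, Hopcroft, and Wyllie (1980). Björklund, Husfeldt, and Khanna (2004) used nested disjoint-path instances to amplify gaps for longest paths. Dispersers and list-decodable codes were used to prove inapproximability above NP by Umans (1999) and Mossel and Umans (2002).

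### 1.2. Outline of the Paper

Section 2 recalls the single-period relaxation and the three families. Sections 3 and 4 treat the Simple DR and $h$-DR inequalities. Section 5 proves the upper and lower bounds for the whole family. Section 6 treats a fixed client set and compares the DR closure with the route relaxation.

## 2. Problem Definition and Formulation

Let $I=\{1,\dots,n\}$ be the clients, $0$ the depot, $I_0=I\cup\{0\}$, and $A$ the set of ordered pairs of distinct nodes. There are $K$ vehicles of capacity $C$. Client $i$ has storage capacity $W^i$ and demands $D^i_t$, and $D^i_{t,t+1}=D^i_t+D^i_{t+1}$. As in Avella, Boccia, and Wolsey (2018), we assume $C\ge W^i\ge D^i_{t,t+1}$.

Fix a period $t$. The variables are the deliveries $x^i=x^i_t$, the visits $z^i$, the number of vehicles $z^0$, the arcs $y^{ij}$, and the stocks $s^i_{t'}$. We write $x(S)=\sum_{i\in S}x^i$ and $\mu y=\sum_{ij\in A}\mu^{ij}y^{ij}$, and $y(E:F)$ for the sum over arcs from $E$ to $F$. The linear relaxation $\mathcal P$ of the single-period problem is

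$$\sum_i y^{ij}=\sum_i y^{ji}=z^j,\qquad j\in I_0, \tag{1}$$

$$y(I_0\setminus S:S)\ge z^\ell,\qquad \ell\in S\subseteq I, \tag{2}$$

$$C\,y(I_0\setminus S:S)\ge x(S),\qquad S\subseteq I, \tag{3}$$

$$0\le x^i\le W^iz^i,\quad z^i\le\min(1,z^0),\quad z^0\le K,\quad y\ge0, \tag{4}$$

$$\begin{aligned}&s^i_{t'-1}+x^i_{t'}=D^i_{t'}+s^i_{t'},\quad x^i_{t'}\ge0,&& t'\in\{t,t+1\},\\ &0\le s^i_{t'}\le W^i-D^i_{t'},&& t'\in\{t-1,t,t+1\}.\end{aligned} \tag{5}$$

A *route* $R$ is a simple directed cycle through the depot. Its set of clients is $V(R)$, and $\mu(R)$ is the sum of $\mu$ over its arcs. All paths below are simple and directed.

### 2.1. The Three Families

Let $S\subseteq I$ be partitioned into $S_1,\dots,S_4$. The class of a client determines a bound $v^i$ and a term $r^i$.

| Class | $v^i$ | $r^i$ |
|---|---|---|
| $S_1$ | $W^i$ | $x^i$ |
| $S_2$ | $D^i_{t,t+1}$ | $x^i-s^i_{t+1}$ |
| $S_3$ | $D^i_t$ | $x^i-s^i_t$ |
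| $S_4$ | $D^i_{t-1}$ | $s^i_t-W^i+D^i_{t-1,t}$ |

Set $v^i=r^i=0$ for $i\in I_0\setminus S$. A *DR inequality* is an inequality

$$\mu y\ge r(S) \tag{6}$$

in which $\mu\ge0$ and

$$\mu(R)\ge\min\bigl(C,\,v(V(R))\bigr)\quad\text{for every route }R. \tag{7}$$

Removing clients from $S$ preserves (7).

For a *Simple DR inequality*, there is a further class $S_0$ with $v^i=C$ and $r^i=x^i$, and $\mu^{ij}=\min(C-v^i,v^j)$. Taking $S=S_0$ gives (3).

For an *$h$-DR inequality*, each arc $ij$ with both ends in $S_1$ has a coefficient $m_{ij}\ge0$. Every other arc with head $j\in S$ has coefficient $\ell_j$, where $v^j\le\ell_j\le C$. The remaining arcs have coefficient zero. Each path $(i_1,\dots,i_p)$ in $S_1$ with $p\le h$ must satisfy

$$\ell_{i_1}+\sum_{k=1}^{p-1}m_{i_ki_{k+1}}\ \ge\ \begin{cases}\min\bigl(C,\sum_kW^{i_k}\bigr)&p<h,\\ C&p=h.\end{cases} \tag{8}$$

Both subfamilies consist of DR inequalities, and these are valid for the integer solutions (Avella, Boccia, and Wolsey 2018).

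### 2.2. The Separation Problem

The input is a rational instance and a rational point $(\bar x,\bar y,\bar z,\bar s)\in\mathcal P$. The *violation ratio* of an inequality (6) with $\bar r(S)>0$ is $\bar r(S)/\mu\bar y$, which is $+\infty$ if $\mu\bar y=0$. Let $\gamma$ be the largest violation ratio, with $\gamma=0$ if $\bar r(S)$ is never positive. Some DR inequality is violated if and only if $\gamma>1$.

The following lemma lets us ignore the stocks in the hardness proofs.

**Lemma 1.** *Suppose $0\le\bar x^i<W^i$ for all $i$, and $\bar y\ge0$. There are positive demands and stocks satisfying (5) with the following property. In each of the three families, every inequality can be replaced by one with $S_2=S_3=S_4=\emptyset$ whose left-hand side at the point is no larger and whose right-hand side is no smaller.*

*Proof.* Let every demand be $\varepsilon=\min_i(W^i-\bar x^i)/3$. Set $\bar s^i_{t-1}=2\varepsilon$, $\bar s^i_t=\bar x^i+\varepsilon$, $\bar x^i_{t+1}=0$, and $\bar s^i_{t+1}=\bar x^i$. Then (5) holds, and $\bar r^i\le0$ in classes $S_2,S_3,S_4$.

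For DR and $h$-DR inequalities, remove these clients from $S$. For a Simple DR inequality, the left-hand side is concave in each $v^i\in[0,C]$. So each such client can be either removed or moved to $S_0$ without increasing it. Its term on the right becomes nonnegative. □

## 3. Separation of Simple DR Inequalities

**Theorem 1.** *A Simple DR inequality maximizing $\bar r(S)-\mu\bar y$ can be found by one minimum cut in a network with $5n+2$ nodes. The whole family is the projection of a linear system with $O(|A|)$ constraints and at most $9|A|+4n$ additional variables.*

*Proof.* Each client $i$ has six options: it is outside $S$, or in one of five classes. Order the options by their values of $v^i$,

$$0=a^i_0\le a^i_1\le\dots\le a^i_5=C,$$

with "outside $S$" first. Let $\rho^i_0=0,\rho^i_1,\dots,\rho^i_5$ be the corresponding terms $r^i$. Put $J^i_p=[a^i_{p-1},a^i_p]$, and let $|\cdot|$ denote length.

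Build a network with source $0$ and nodes $(i,p)$ for $i\in I$ and $1\le p\le5$. Node $(i,p)$ has demand $b(i,p)=\rho^i_p-\rho^i_{p-1}$, of either sign. The arcs are:

- $(i,p)\to(j,q)$ for $i\neq j$, with capacity $|(C-J^i_p)\cap J^j_q|\,y^{ij}$;
- $0\to(j,q)$, with capacity $|J^j_q|\,y^{0j}$;
- $(i,p)\to(i,p+1)$, with infinite capacity.

A node set $Z$ not containing the source has finite entering capacity exactly when $Z=\{(i,p):p\le p_i\}$ for some $p_i\in\{0,\dots,5\}$. These sets correspond to the choices of options, and $b(Z)=r(S)$.

The intervals $C-J^i_p$ with $p>p_i$ tile $[0,C-v^i]$. The intervals $J^j_q$ with $q\le p_j$ tile $[0,v^j]$. Hence arc $ij$ contributes $\min(C-v^i,v^j)\,y^{ij}$ to the capacity entering $Z$, and this also holds for $i=0$. The Simple DR inequalities therefore say precisely that the capacity entering each $Z$ is at least $b(Z)$.

To find the largest violation, join each node of positive demand to a new sink with capacity $b$. Join the source to each node of negative demand with capacity $-b$. The cut with sink side $Z$ then has value $\mu\bar y-\bar r(S)$ plus a constant.

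By the theorem of Gale (1957), all the inequalities hold if and only if some flow within the capacities has net inflow at least $b(i,p)$ at every $(i,p)$. The capacities are linear in $y$ and the demands are affine in $(x,s)$, so this is a linear system. Finally, two partitions of $[0,C]$ into five intervals have at most nine overlaps of positive length, which gives the count of variables. □

## 4. Separation of $h$-DR Inequalities

For $h=2$, nothing new is obtained. By (8), the best choice is $m_{ij}=C-\ell_i$. The left-hand side is then affine in $\ell$, so we may take $\ell_j\in\{W^j,C\}$ on $S_1$ and $\ell_j=v^j$ elsewhere. The Simple DR inequality with $v^j=\ell_j$ has the same right-hand side and no larger coefficients.

**Theorem 2.** *For every fixed $h\ge3$, deciding whether a point of $\mathcal P$ violates an $h$-DR inequality is NP-complete. This holds for $K=1$, $C=h+1$, and $W^i\in\{1,C\}$, and for points satisfying all Simple DR inequalities.*

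*Proof.* Given the partition, the best coefficients solve a linear program with $O(n^h)$ constraints. So the problem is in NP.

For hardness, we ask whether a graph $G=(V,E)$ has a stable set of size $\kappa$, where $1\le\kappa\le|V|$. Put

$$X=2|E|+|V|,\quad N=(2h-1)|E|+X,$$
$$B=(2h-1)|E|+2N-\kappa+1,\quad M=B+X.$$

*Construction.* The clients are the vertices of $G$, a client $g$ with $W^g=C=h+1$, and a set $J$ of new clients introduced below. All clients except $g$ have $W^i=1$. Let $(\bar y,\bar z)$ be the following sum of routes.

- For each edge $e=ab$, introduce chains $P_e$ and $P'_e$ of $h-2$ and $h-3$ clients, and two clients $u_e,w_e$. Take the routes $(0,P_e,u_e,a,0)$ and $(0,P'_e,u_e,w_e,b,0)$, each with weight 1.
- Introduce $N$ triples $c,c',c''$. For each, take $(0,c,c',0)$ and $(0,g,c,c'',0)$ with weight 1.
- For each client $i\ne g$, take $(0,g,i,0)$ with weight $M$.

Set $\bar x^i=M$ for $i\in J$, $\bar x^a=\deg(a)+1$ for $a\in V$, and

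$$\bar x^g=C\bar z^g-M|J|+B.$$

Since $0<B\le M|J|\le\bar z^g$, we have $0\le\bar x^i\le W^i\bar z^i$ for all $i$. After division by $\bar z^0$, the vector $(\bar y,\bar z)$ is a convex combination of routes, and no client is on all of them. So (1), (2), and (4) hold with $K=1$, and Lemma 1 applies. We may thus assume $S_2=S_3=S_4=\emptyset$ and, by homogeneity, work with the undivided point.

*Reduction to one kind of set.* Consider a Simple DR or $h$-DR inequality. If $g\notin S$, then $\mu^{gj}\bar y^{gj}\ge M\ge\bar x^j$ for every $j\in S$, so it is satisfied. If $g\in S$, then $\mu^{0g}=C$. Writing $\Theta$ for the contribution of all other arcs, the slack is

$$\Theta+M|J\setminus S|-B-\bar x(V\cap S). \tag{9}$$

As $\bar x(V)=X$, this is nonnegative unless $S=\{g\}\cup J\cup T$ with $T\subseteq V$.

For a Simple DR inequality on such a set, the arcs $0c,cc',cc''$ of each triple contribute at least 3, whether $v^c$ is $1$ or $C$. The slack is at least $3N-B-X=\kappa-1\ge0$. So all Simple DR inequalities hold, including (3), and the scaled point lies in $\mathcal P$.

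*The best $h$-DR coefficients.* Let $\pi$ be the incidence vector of $T$. We claim that the minimum of $\Theta$ is

$$2N+\sum_{ab\in E}\bigl(2h-1+\pi_a+\pi_b+\pi_a\pi_b\bigr). \tag{10}$$

By (8), each triple contributes at least 2. The two routes of an edge $ab$, cut off where they leave $S$, contribute at least $h-1+2\pi_a$ and $h-1+2\pi_b$. This is the claimed amount unless $\pi_a=\pi_b=0$. In that case, use the arc-disjoint paths $(0,P_e,u_e,w_e)$ and $(0,P'_e,u_e)$, which give $(h+1)+(h-2)$.

To attain (10), set $m_{ij}=C$ outside the support of $\bar y$. Set $\ell_g=C$, and $\ell_j=C$ whenever $\bar y^{0j}=0$. The latter choice costs nothing, since every support arc with head in $S$ has its tail in $S\cup\{0\}$. Set $\ell_c=2$ in each triple. For each edge, use the coefficients below, and give all remaining support arcs coefficient zero.

| $(\pi_a,\pi_b)$ | First arc of first route | First arc of second route | $u_ew_e$ |
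|---|---|---|---|
| $(0,0)$ | $h-1$ | $h-2$ | $2$ |
| $(1,0)$ | $h+1$ | $h-1$ | $0$ |
| $(0,1)$ | $h-1$ | $h-2$ | $3$ |
| $(1,1)$ | $h+1$ | $h+1$ | $0$ |

Condition (8) needs checking only on support paths starting at some $c$, where it is clear, or at the first client of an edge route. Those starting on the first route need $h-1$ on reaching $u_e$, and $h+1$ on reaching $w_e$ or $a\in T$. Those starting on the second need $h-2$ at $u_e$, $h-1$ at $w_e$ or $a\in T$, and $h+1$ at $b\in T$. Each row meets these requirements, which proves the claim.

Substituting (10) into (9), the minimum slack is $\kappa-1+e(T)-|T|$, where $e(T)$ is the number of edges inside $T$. The maximum of $|T|-e(T)$ is the stability number of $G$. So a violated inequality exists exactly when $G$ has a stable set of size $\kappa$. □

## 5. Separation of General DR Inequalities

We now state the main results.

**Theorem 3.** *There is a polynomial-time algorithm with an NP oracle that, whenever $\gamma>0$, returns a DR inequality with violation ratio at least $\gamma/(8+16\ln n)$.*

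**Theorem 4.** *Deciding whether a point of $\mathcal P$ violates a DR inequality is $\Sigma_2^p$-complete. Moreover, for some constant $c>0$, it is $\Sigma_2^p$-hard to distinguish*

$$\gamma\le1\qquad\text{from}\qquad\gamma>\max(1,c\ln n).$$

*This holds for $K=1$, $W^i=1$ for all $i$, and $C=n$, and for points satisfying all Simple DR inequalities.*

**Corollary 1.** *Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle can*

*(i) achieve the factor $\max(1,c\ln n)$ in Theorem 3, or*

*(ii) optimize arbitrary linear functions over the DR closure, that is, over the points of $\mathcal P$ satisfying all DR inequalities.*

Part (i) is immediate from Theorem 4. For part (ii), the closure is described by the inequalities in which $\mu$ is a vertex of the polyhedron given by (7) and $\mu\ge0$. These have polynomial encoding length, so membership reduces to optimization (Grötschel, Lovász, and Schrijver 1988). In contrast, one NP oracle suffices to optimize over the integer solutions.

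### 5.1. Approximate Separation

The algorithm replaces the choice of $S$ by continuous weights and then rounds the weights to a level set.

*Proof of Theorem 3.* Take an inequality with ratio $\gamma$. Remove the clients with $\bar r^i\le0$, and keep only the class $k$ that contributes most to $\bar r(S)$. From now on, $v$ and $r$ denote the values of class $k$. Let $j$ be the remaining client with the largest $\bar r^j$, and remove those with $\bar r^i<\bar r^j/n$. This last step loses at most half of the right-hand side. We obtain an inequality $\mu'y\ge r(S')$ with ratio at least $\gamma/8$, where

$$S'\subseteq B=\{i\in I:\ \bar r^j/n\le\bar r^i\le\bar r^j\}.$$

The algorithm tries all pairs $(j,k)$ with $\bar r^j>0$. For each pair, it minimizes $\mu\bar y$ over $\mu\ge0$ and $\pi\in\mathbb R^B_+$, subject to $\sum_{i\in B}\pi^i\bar r^i=1$ and

$$\mu(R)\ge\sum_{i\in B\cap V(R)}\pi^iq^i\quad\text{for all routes }R\text{ and all }0\le q\le v\text{ with }q(B)\le C. \tag{11}$$

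Only vertices $q$ are needed, and a violated constraint can be found with the oracle. So the ellipsoid method solves this linear program. For the correct pair, $(\mu',\mathbf 1_{S'})/\bar r(S')$ is feasible, and thus the optimum $(\mu,\pi)$ has $\mu\bar y\le8/\gamma$.

Number $B$ so that $\pi^1\ge\pi^2\ge\cdots$, and let $X_p=\bar r^1+\dots+\bar r^p$. Suppose $\pi^p>0$. In (11), choose $q$ supported on $\{1,\dots,p\}\cap V(R)$ with the largest possible sum. This shows that $\mu/\pi^p$ satisfies (7) for $S=S_k=\{1,\dots,p\}$. The resulting inequality has ratio $\pi^pX_p/\mu\bar y$. Since $X_{|B|}/X_1\le n^2$,

$$1=\sum_p\pi^p\bar r^p\le\Bigl(\max_p\pi^pX_p\Bigr)\sum_p\frac{\bar r^p}{X_p}\le(1+2\ln n)\max_p\pi^pX_p.$$

The best $p$ gives the required inequality. □

The lower bound has three ingredients. Section 5.2 turns any digraph into a fractional solution. Section 5.3 makes the paths of a digraph represent any family of sets recognizable in NP. Section 5.4 constructs a family for which the logarithmic rounding loss is hard to avoid.

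### 5.2. From Paths to Fractional Solutions

**Lemma 2.** *Let $H$ be a digraph without loops or isolated nodes, containing a path from $\sigma$ to $\tau\neq\sigma$. Take as clients $V(H)$ and six new nodes. In polynomial time, one can construct $\delta>0$ and $(\bar y,\bar z)$ satisfying (1), (2), and $\delta\le\bar z^i\le\bar z^0=1$, with the following property. If $C\ge W(V(H))$ and $S=S_1\subseteq V(H)$, the minimum of $\mu\bar y$ over $\mu\ge0$ satisfying (7) is $\delta\,\omega(S)$, where*

$$\omega(S)=\max\{W(S\cap V(P)):\ P\text{ is a }\sigma\text{–}\tau\text{ path of }H\}.$$

*Proof.* The new nodes are $\sigma',\tau'$ and a grid $o_{11},o_{12},o_{21},o_{22}$. Define two *rows* and two *columns*,

$$(0,o_{k1},o_{k2},\tau')\quad\text{and}\quad(\sigma',o_{1k},o_{2k},0),\qquad k=1,2.$$

For each arc $ij$ of $H$, let $y_{(ij)}$ have value $1$ on the path $(\tau',i,j,\sigma')$ and value $1/2$ on the rows and columns. The depot and each client in its support have inflow and outflow 1.

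This vector satisfies (2), because one unit of flow can be sent from the depot to each such client. For $\tau',i,j,\sigma'$, use both rows. For $o_{kl}$, send one half along row $k$. Send the other half along the other row, then through $\tau',i,j,\sigma'$, and then along column $l$.

For a $\sigma$–$\tau$ path $P$, let $R(P)=(0,\sigma',P,\tau',0)$. Fix one such path $P_0$. Let $\bar y$ be the average of the incidence vector of $R(P_0)$ and all the vectors $y_{(ij)}$, and let $\delta=1/(1+|A(H)|)$. The stated constraints hold by convexity. Every arc of every $R(P)$ has value at least $\delta$, and $\bar y^{\sigma'\sigma}=\delta$.

Consider a route in the support of $\bar y$ that meets $H$. All support arcs joining $H$ to other nodes are incident with $\sigma'$ or $\tau'$. So the route visits $H$ in one stretch, lying between these two nodes.

Suppose $\tau'$ comes first. The route must reach $\tau'$ from the depot through the grid, so it uses an arc $o_{k1}o_{k2}$. It must return from $\sigma'$ through the grid, so it later uses an arc $o_{1l}o_{2l}$. It then visits $o_{kl}$ twice, which is impossible. Hence $\sigma'$ comes first. The route therefore uses the arc $\sigma'\sigma$, and its stretch in $H$ is a $\sigma$–$\tau$ path.

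It follows that (7) holds with $\mu^{\sigma'\sigma}=\omega(S)$, $\mu=C$ outside the support, and $\mu=0$ elsewhere. This gives $\mu\bar y=\delta\omega(S)$. Conversely, let $P$ attain $\omega(S)$. Any $\mu\ge0$ satisfying (7) has $\mu\bar y\ge\delta\mu(R(P))\ge\delta\omega(S)$. □

### 5.3. From Formulas to Paths

Let $\Phi$ be a formula in conjunctive normal form, some of whose variables are indexed by a set $U$. Each satisfying assignment gives a subset of $U$, consisting of the indices of the true variables. Let $\mathcal F$ be the family of these subsets.

**Lemma 3.** *In time polynomial in $|\Phi|+|U|+L$, one can construct a digraph $H$ that contains $L$ disjoint copies of $U$ and a $\sigma$–$\tau$ path, such that:*

*(a) for any $F_1,\dots,F_L\in\mathcal F$, some $\sigma$–$\tau$ path meets the $l$th copy of $U$ in exactly $F_l$, for every $l$;*

*(b) every $\sigma$–$\tau$ path meets all but at most one of the copies in a member of $\mathcal F\cup\{\emptyset\}$.*

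*Proof.* *Forbidden pairs.* Form an acyclic digraph $\Delta$ by joining blocks in series, one for each variable and one for each clause. A variable block consists of two parallel paths, labeled true and false, each with an inner node. For $e\in U$, the node $e$ is an inner node of the true path of its variable. A clause block has one parallel arc for each literal. Pair this arc with an arc, used in no other pair, on the variable path that falsifies the literal.

A path through $\Delta$ that uses at most one arc of each pair selects a satisfying assignment, and every satisfying assignment is selected by such a path.

*Switches.* Let the pairs be $\{e_k^0,e_k^1\}$ for $k=1,\dots,N$. Subdivide $e^b_k$ by two nodes, so that it becomes

$$\text{tail}\to q^b_k\to p^b_k\to\text{head}.$$

Call the first node of $\Delta$ $q_N$ and its last node $f$. Add nodes $q_0,\dots,q_{N-1}$, $p_0,\dots,p_N$, and $a^0_k,a^1_k$. For each $k$ and each $b\in\{0,1\}$, add the paths

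$$q_{k-1}\to a^b_k\to q^b_k\to q_k,\qquad p_k\to p^b_k\to a^{1-b}_k\to p_{k-1}. \tag{12}$$

Call the resulting digraph $H_0$.

Suppose $H_0$ contains node-disjoint paths $P^+$ from $p_N$ to $p_0$ and $P^-$ from $q_0$ to $f$. We show by induction that, for each $k$, they contain the two paths (12) with a common $b=b_k$. Assume $q_{k-1}\in P^-$ and $p_{k-1}\in P^+$.

1. The successor of $q_{k-1}$ on $P^-$ is $a_k^b$ for some $b$. So the predecessor of $p_{k-1}$ on $P^+$ is $a_k^{1-b}$.
2. The out-neighbors of $a^b_k$ are $q^b_k$ and $p_{k-1}$, so $P^-$ continues to $q^b_k$. The in-neighbors of $a^{1-b}_k$ are $p^b_k$ and $q_{k-1}$, so $P^+$ comes from $p^b_k$.
3. The out-neighbors of $q^b_k$ are $q_k$ and $p^b_k$, so $P^-$ continues to $q_k$. The in-neighbors of $p^b_k$ are $p_k$ and $q^b_k$, so $P^+$ comes from $p_k$.

This completes the induction. It determines $P^+$, and it determines $P^-$ up to $q_N$. These parts avoid $U$ and use all the added nodes. The rest of $P^-$ must therefore follow $\Delta$ and avoid every $e_k^{b_k}$. Thus $P^+\cup P^-$ meets $U$ in a member of $\mathcal F$.

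Conversely, given $F\in\mathcal F$, take a corresponding path through $\Delta$ and choose each $b_k$ so that $e_k^{b_k}$ is unused. Then (12) yields disjoint paths $P^+,P^-$ that meet $U$ in $F$.

*Nesting.* Take $L$ copies of $H_0$. For $l<L$, add an arc from $p_0$ in copy $l$ to $p_N$ in copy $l+1$, and an arc from $f$ in copy $l+1$ to $q_0$ in copy $l$. In copy $L$, add the arc $p_0q_0$. Let $\sigma$ and $\tau$ be the nodes $p_N$ and $f$ of copy 1. A $\sigma$–$\tau$ path always exists: go from $p_N$ to $p^0_N$ and follow $\Delta$.

Concatenating the paths $P^+$ and $P^-$ of all copies proves (a). For (b), let $l^*$ be the deepest copy visited by a $\sigma$–$\tau$ path. Consecutive copies are joined by one arc in each direction. So in every copy $l<l^*$, the path consists of a $p_N$–$p_0$ path and a disjoint $q_0$–$f$ path. The copies after $l^*$ are not visited. Only copy $l^*$ can be an exception. □

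### 5.4. A Hard Family of Sets

Given a Boolean formula $\varphi(u,u')$, call $u$ *extendable* if $\varphi(u,u')$ is true for some $u'$. Deciding whether some $u$ is not extendable is $\Sigma_2^p$-complete (Stockmeyer 1976). By adding unused variables, we may assume $u\in\{0,1\}^d$, where $d=2^L\ge|\varphi|$ and $L\ge32$.

Let $\mathbb F$ be the field with $Q=d^3$ elements. Write $[w]_j$ for the first $j$ coordinates of $w\in\mathbb F$ in a fixed basis over $\mathbb F_2$. Let $g_u\in\mathbb F[X]$ be the polynomial of degree less than $d$ with coefficient vector $u$. The ground set $U$ is the disjoint union of the *levels*

$$U_j=\mathbb F\times\mathbb F\times\{0,1\}^j,\qquad j=1,\dots,L.$$

Each $u$ is encoded by the set

$$S_u=\bigl\{(\alpha,\beta,[\beta g_u(\alpha)]_j):\ \alpha,\beta\in\mathbb F,\ 1\le j\le L\bigr\},\qquad|S_u|=LQ^2.$$

Call $F\subseteq U$ *light* if $\sum_j|F\cap U_j|/|U_j|\le4$.

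**Lemma 4.** *Every $S\subseteq U$ has a light subset of size at least $|S|/2$.*

*Proof.* Delete from $S$ the levels with $|U_j|\le|S|/4$. Since level sizes double, at most $|S|/2$ elements are lost. Each remaining element contributes less than $4/|S|$ to the sum defining lightness. □

**Lemma 5.** *For a light set $F$, the list $\Lambda(F)=\{u:|F\cap S_u|>6Q^2\}$ can be computed in time polynomial in $d$.*

*Proof.* We use the following list-decoding result (Sudan 1997; Guruswami and Sudan 1999). Given $N$ distinct points of $\mathbb F^2$, all polynomials of degree at most $d$ whose graphs contain more than $2\sqrt{dN}$ of them can be listed in deterministic time polynomial in $N$, $d$, and $|\mathbb F|$.

For $w\in\mathbb F$, define a real vector $f_{wj}$ indexed by $(\beta,\eta)\in\mathbb F\times\{0,1\}^j$:

$$f_{wj}(\beta,\eta)=\mathbf 1\bigl[\eta=[\beta w]_j\bigr]-2^{-j}.$$

Then

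$$\langle f_{wj},f_{w'j}\rangle=\bigl|\{\beta:[\beta(w-w')]_j=0\}\bigr|-Q2^{-j}.$$

This is zero for $w\ne w'$ and at most $Q$ for $w=w'$.

Let $F_{\alpha j}$ be the incidence vector of $\{(\beta,\eta):(\alpha,\beta,\eta)\in F\cap U_j\}$. Bessel's inequality gives

$$\sum_w\langle f_{wj},F_{\alpha j}\rangle^2\le Q\,\|F_{\alpha j}\|^2\le Q^22^j.$$

Call a point $(\alpha,w)$ *heavy* if $\langle f_{wj},F_{\alpha j}\rangle>Q/L$ for some $j$. For each $\alpha$ and $j$, at most $2^jL^2$ values of $w$ qualify. So there are $N\le2dL^2Q$ heavy points, and they can be found by enumeration.

Suppose the graph of $g_u$ contains $k$ heavy points. Then

$$|F\cap S_u|=\sum_j2^{-j}|F\cap U_j|+\sum_\alpha\sum_j\langle f_{g_u(\alpha)j},F_{\alpha j}\rangle\le4Q^2+Q^2+kLQ.$$

Here lightness bounds the first sum. In the second, each $\alpha$ contributes at most $LQ$ if its point is heavy, and at most $Q$ otherwise.

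Thus $u\in\Lambda(F)$ implies $k>Q/L$. As $L\ge32$, we have $d>8L^4$, and hence $Q/L>2\sqrt{2d^2L^2Q}\ge2\sqrt{dN}$. List decoding therefore produces a polynomial-size list containing $g_u$ for every $u\in\Lambda(F)$. Each candidate is then checked directly. □

Now define

$$\mathcal F=\{F\subseteq U:\ F\text{ is light and every }u\in\Lambda(F)\text{ is extendable}\}.$$

By Lemma 5, membership in $\mathcal F$ has a polynomial-size certificate, consisting of one extension for each $u\in\Lambda(F)$. The Cook–Levin construction gives, in time polynomial in $d$, a formula $\Phi$ that represents $\mathcal F$ as in Section 5.3.

### 5.5. Proof of Theorem 4

A violated inequality is specified by a partition and a vertex $\mu$ of the polyhedron given by (7) and $\mu\ge0$. Both have polynomial size, and (7) is a universal statement about routes. So the problem is in $\Sigma_2^p$.

For hardness, apply Lemma 3 to the formula $\Phi$ and the number $L$ of Section 5.4. Then apply Lemma 2 to the resulting digraph, with $W^i=1$, $C=n$, and $K=1$. Set $\bar x^i=\delta/2$ on the $L$ copies of $U$, and $\bar x^i=0$ elsewhere. Constraints (1), (2), and (4) hold. Choose demands and stocks by Lemma 1.

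*The Simple DR inequalities hold.* By Lemma 1, assume $S=S_0\cup S_1$. Let $Y$ be the total value of $\bar y$ entering $S_0$, which is also the total leaving it. Arcs entering $S_0$ have coefficient at least $n-1$. Arcs into clients of $S_1$ from outside $S_0$ have coefficient 1. Hence

$$\mu\bar y\ge(n-1)Y+\bar z(S_1)-Y.$$

By (2), $\bar x^i\le\bar z^i\le Y$ for $i\in S_0$, and at most $n-6$ clients have $\bar x^i>0$. So $\mu\bar y\ge\bar x(S_0)+\bar x(S_1)$. This includes (3), and the point lies in $\mathcal P$.

To compute $\gamma$, we may assume that $S=S_1$ is a nonempty subset of the copies of $U$. By Lemma 2,

$$\gamma=\max_S\frac{|S|}{2\,\omega(S)}.$$

*Case 1: every $u$ is extendable.* Then $\mathcal F$ contains every light set. By Lemma 4, the part of $S$ in each copy contains a member of $\mathcal F$ of at least half its size. By Lemma 3(a), one path collects all these subsets. So $\omega(S)\ge|S|/2$ for all $S$, and $\gamma\le1$.

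*Case 2: some $u$ is not extendable.* Then $|F\cap S_u|\le6Q^2$ for every $F\in\mathcal F$. Let $S$ consist of $S_u$ in each copy, so that $|S|=L^2Q^2$. By Lemma 3(b), a path collects at most $6Q^2$ elements of $S$ in each copy, except for one copy where it collects at most $LQ^2$. Therefore $\omega(S)\le7LQ^2$, and $\gamma\ge L/14>1$.

The construction takes time polynomial in $d=2^L$. Thus $\ln n=O(L)$, and $L/14>c\ln n$ for a suitable constant $c>0$. □

## 6. Fixed Client Sets and the Route Relaxation

The same constructions give two further results. The first confirms the difficulty that Avella, Boccia, and Wolsey (2018) anticipated for a given set $S$.

**Proposition 1.** *Given a point of $\mathcal P$ and a partitioned set $S$, deciding whether some DR inequality on $S$ is violated is coNP-complete, even if $|S|=1$.*

*Proof.* The absence of a violation is certified by a basic optimal solution of the dual of $\min\{\mu\bar y:(7),\ \mu\ge0\}$. Such a solution uses at most $|A|$ routes.

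For hardness, apply Lemma 3 to an arbitrary formula $\Phi$ with $L=1$. The only arc entering $q_0$ is $p_0q_0$. So some $\sigma$–$\tau$ path contains $q_0$ exactly when the disjoint paths $P^+,P^-$ exist, that is, when $\Phi$ is satisfiable. Construct the point as in Section 5.5, with $\bar x^{q_0}=\delta/2$ as its only positive delivery, and take $S=S_1=\{q_0\}$. By Lemma 2, a violation exists exactly when $\Phi$ is unsatisfiable. □

Next, let $B=I$ and $v=W$ in (11), and call $\mu y\ge\pi x$ a *weighted inequality* if $\mu,\pi\ge0$ satisfy (11). By Farkas' lemma, $(x,y)\ge0$ satisfies all weighted inequalities exactly when some nonnegative combination of routes with feasible delivery patterns uses at most $y$ and delivers at least $x$. This is the *route relaxation*.

The DR inequalities with $S=S_1$ are the weighted inequalities with $\pi\in\{0,1\}^I$. The argument of Section 5.1 separates all weighted inequalities exactly with an NP oracle. Restricting $\pi$ to be binary thus makes separation harder, unless the polynomial hierarchy collapses. It can also make the relaxation much weaker.

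**Proposition 2.** *A point of the DR closure violates each weighted inequality by a factor of at most $n$. For every $n\ge9$ and $\varepsilon>0$, there is an instance, with unequal storage capacities, in which this factor exceeds $n-8-\varepsilon$.*

*Proof.* If $\pi^i>0$, then $\mu/\pi^i$ satisfies (7) for $S=S_1=\{i\}$. So $\pi^i\bar x^i\le\mu\bar y$ for every $i$, and summing gives the upper bound.

For the lower bound, let $H$ consist of the paths $(\sigma,i,\tau)$ for $i=1,\dots,n-8$. For a large integer $M$, give middle client $i$ a storage capacity $W^i$ equal to the $i$th power of $M$. Give all other clients capacity 1, and let $C=W(I)$. Apply Lemma 2, set $\bar x^i=\delta(1-1/M)W^i$ on the middle clients and zero elsewhere, and apply Lemma 1.

For every nonempty set $S$ of middle clients, summing a geometric series gives $\bar x(S)\le\delta\max_{i\in S}W^i=\delta\omega(S)$. So all DR inequalities hold.

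Now take $\pi^i=1/W^i$ on the middle clients and zero elsewhere. Take $\mu^{\sigma'\sigma}=1$, $\mu=n$ outside the support, and $\mu=0$ elsewhere. A route in the support visits at most one middle client, and only through the arc $\sigma'\sigma$. Hence (11) holds, and the violation ratio is $(n-8)(1-1/M)$. □

## 7. Final Remarks

The results suggest two changes to a Branch-and-Cut algorithm. The quadratic program for Simple DR inequalities can be replaced by a minimum cut, or by the flow system of Theorem 1. Beyond that family, it appears preferable to separate weighted inequalities, for which one linear program with route pricing suffices, than to search for the best client set. We have not tested either change computationally.

The hard points constructed here belong to the directed relaxation, and we do not claim that they arise as optimal solutions of Euclidean instances. It remains open whether Theorem 4 holds for points with $\bar y^{ij}=\bar y^{ji}$. We have also not determined the best constant in the logarithmic threshold.
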